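\documentclass[reqno,11pt]{article}
\usepackage{amssymb,amsthm,amsmath,fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\begin{document}
\title{A short time-dependent analysis of an alternating service queue\\
with exponential or Erlang preparation times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the formulas of Vlasiou and Zwart for the time-dependent
waiting-time distribution in an alternating service queue with general service times and
exponential or Erlang preparation times. The proof iterates a single linear operator, the
transition operator of the waiting times killed at zero. In the exponential case this operator
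has rank one, and the solution is read off from its non-zero eigenvalue. The same computation
gives the distribution of the cycle length and the covariance between waiting times.
\end{abstract}

\section{Introduction}
A server visits two service points in turn and serves one customer per visit. Customers are
always available, but each needs a preparation, which begins when the server leaves the service
point in question. If the $n$-th customer has preparation time $B_n$ and service time $A_n$,
then the waiting times of the server satisfy
\begin{equation}\label{rec}
W_{n+1}=\max\{0,X_{n+1}-W_n\},\qquad X_{n+1}=B_{n+1}-A_n,\qquad n\geqslant1.
\end{equation}
Here $\{A_n\}$ and $\{B_n\}$ are independent i.i.d.\ sequences of non-negative random variables,
and $W_1\geqslant0$ is independent of $X_2,X_3,\ldots$. This covers both a fixed $W_1$ and
$W_1=B_1$. We write $A$, $B$ and $X=B-A$ for generic copies, and $\p_x$ for probability given
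$W_1=x$. Let $C=\inf\{n\geqslant1:W_{n+1}=0\}$; under $\p_0$ this is the cycle length.

The steady state of \eqref{rec} is studied by Vlasiou and Adan~\cite{VA} and by
Vlasiou~\cite{V}. The time-dependent behaviour is due to Vlasiou and Zwart~\cite{VZ}. Their
central result is the distribution of $W_n$ for arbitrary $A$, in closed form when $B$ is
exponential \cite[Theorem~3]{VZ} and in matrix form when $B$ is Erlang \cite[Theorem~6]{VZ}. They
also find the distribution of the cycle length in both cases, and the covariance function in the
first. Later work extends the model to several stations (Dorsman, Perel and Vlasiou~\cite{DPV})
and to a random coefficient of $W_n$ (Boxma, L\"opker, Mandjes and Palmowski~\cite{BLMP}).

The purpose of this paper is to prove these results more simply, with no additional assumptions.
We read the event $\{W_{n+1}>x\}$ as $\{W_n<X_{n+1}-x\}$. In this form it is the \emph{level} $x$
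that makes a step of \eqref{rec}, moving to $X_{n+1}-x$. Consequently one operator $K$ propagates
both the tail of $W_n$ and the tail of $C$. For exponential $B$, its range consists of the
multiples of one function, so its powers are immediate. The distribution of $W_n$ given the past,
on which the proofs in \cite{VZ} rest, is not needed.

The ingredients have precedents. The one-step equation \eqref{tail} appears in
\cite[Section~2.1]{VZ}, where it leads to a generalised Wiener-Hopf equation and is not used for
the explicit solutions. Its stationary version is studied in \cite{V}, which also exploits
preparation times whose tail at $x+y$ is a finite sum of products. Writing survival probabilities
as powers of a killed kernel is standard. Moving the level instead of the state is the idea behind
the duality of Siegmund~\cite{S} and of Asmussen and Sigman~\cite{AS} for order-preserving
processes. Our contribution is to notice that, for \eqref{rec}, the operator in the one-step
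equation is the killed kernel itself, and to obtain all the formulas by iterating it. None of the
cited results is used in the proofs.

The plan is as follows. Section~\ref{s:gen} introduces $K$ and derives the sign and the decay of
the covariance function when first moments are finite. Section~\ref{s:exp} treats exponential
preparation times. The complete proof of the main formula, Theorem~\ref{t:main}, consists of
Lemma~\ref{l:K} and Section~\ref{ss:main}. Section~\ref{s:comp} compares it to the earlier proofs,
and Section~\ref{s:erl} treats Erlang preparation times.

\section{Some general properties}\label{s:gen}
In this section the distribution of $B$ is not specified. For a bounded measurable function $f$ on
$[0,\infty)$, define
\[
Kf(x)=\e[f(X-x)\,;\,X>x],\qquad x\geqslant0.
\]

\subsection{An operator recursion}
Let $T_n(x)=\p[W_n>x]$ for $x\geqslant 0$.

\begin{lemma}\label{l:K}
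If $X$ has a continuous distribution, then for all $n\geqslant1$ and $x\geqslant0$,
\begin{align}
T_{n+1}&=K(1-T_n),\label{tail}\\
\p_x[C>n]&=K^n1(x).\label{cycle}
\end{align}
\end{lemma}

\begin{proof}
Since $W_n\geqslant0$, outside the null event $\{X_{n+1}-W_n=x\}$ we have
\begin{equation}\label{path}
\ind{W_{n+1}>x}=\ind{X_{n+1}>x}\bigl(1-\ind{W_n>X_{n+1}-x}\bigr).
\end{equation}
As $X_{n+1}$ is independent of $W_n$, taking expectations gives \eqref{tail}. Under $\p_x$, the
first step avoids zero exactly when $X_2>x$, and the recursion then restarts from $X_2-x$. Thus $K$
maps the function $\p_x[C>n-1]$ to $\p_x[C>n]$. Since $\p_x[C>0]=1$, this gives \eqref{cycle}.
\end{proof}

\subsection{Sign and decay of the covariance}
This subsection is needed only for the results on covariances, and here $X$ may have atoms. As in
Hoeffding's covariance identity (see Lehmann~\cite{L}), we write a waiting time as an integral of
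indicators.

\begin{lemma}\label{l:cov}
Fix $n\geqslant1$, suppose that $\e[W_n]$ and $\e[X^+]$ are finite, and put
$D(x)=\cov[W_n,\ind{W_n>x}]$. Then, for $k\geqslant1$,
\[
\cov[W_n,W_{n+k}]=(-1)^k\int_0^\infty K^kD(x)\,dx.
\]
\end{lemma}

\begin{proof}
Let $Y=W_n-\e[W_n]$ and $D_k(x)=\e[Y\,;\,W_{n+k}>x]$, so that $D_0=D$. The event excluded in
\eqref{path} is null for all but countably many $x$. Multiply \eqref{path}, at index $n+k$, by $Y$
and take expectations. Since $\e[Y]=0$ and $X_{n+k+1}$ is independent of $(Y,W_{n+k})$, we get
$D_{k+1}=-KD_k$ almost everywhere. The operator $K$ respects equality almost everywhere, because
$\int K|f|\leqslant\int|f|$ by Fubini's theorem. Hence $D_k=(-K)^kD$ almost everywhere. Finally,
$\e[YW_{n+k}]=\int_0^\infty D_k(x)\,dx$, where Fubini's theorem applies because
$W_{n+k}\leqslant X_{n+k}^+$ and $X_{n+k}$ is independent of $Y$.
\end{proof}

This yields \cite[Theorems~1 and~2]{VZ} at every positive lag. The density assumption made there
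for the strict inequality can be dropped.

\begin{theorem}\label{t:sign}
Suppose that $\e[W_1]$ and $\e[X^+]$ are finite and that $p=\p[X>0]\in(0,1)$. Then, for
$k\geqslant1$,
\[
0\leqslant(-1)^k\cov[W_1,W_{1+k}]\leqslant\e[W_1]\,\e[X\mid X>0]\,p^k.
\]
If $\{W_n\}$ is stationary, then the first inequality is strict.
\end{theorem}

\begin{proof}
Take $n=1$ in Lemma~\ref{l:cov}. From
\[
D(x)=\e[W_1\,;\,W_1>x]\,\p[W_1\leqslant x]-\e[W_1\,;\,W_1\leqslant x]\,\p[W_1>x]
\]
we see that $0\leqslant D\leqslant\e[W_1]$, and that $D(x)>0$ whenever $0<T_1(x)<1$. The operator
$K$ preserves order and $K1\leqslant p$, so $0\leqslant K^kD\leqslant\e[W_1]\,p^{k-1}K1$. Both
inequalities follow, since $\int_0^\infty K1(x)\,dx=\e[X^+]=p\,\e[X\mid X>0]$.

In the stationary case, let $b\in(0,\infty]$ be the essential supremum of $X$, and let $0<x<b$.
Then $\p[W_1=0]=\p[W_2=0]\geqslant1-p$ and $T_1(x)=T_2(x)\geqslant\p[W_1=0]\,\p[X>x]>0$. So $D$ is
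strictly positive on $(0,b)$. This property is preserved by $K$, because $\{X>x\}$ has positive
probability and on it $X-x\in(0,b)$ almost surely. Hence $\int_0^\infty K^kD(x)\,dx>0$.
\end{proof}

At lag zero the covariance is a variance. Its sign is then clear, while the upper bound can fail,
since the mean of $W_1$ does not control its variance.

\section{The solution for exponential preparation times}\label{s:exp}
Let $B$ be exponential with rate $\mu$, and let $A$ be arbitrary. Then $X$ has a continuous
distribution. Write $\alpha(s)=\e[e^{-sA}]$, and abbreviate $\alpha(\mu)$ to $\alpha$.

\subsection{The distribution of the waiting times}\label{ss:main}
Put $h(x)=e^{-\mu x}$. For $x\geqslant0$ we have $\p[X>x]=\e[e^{-\mu(A+x)}]=\alpha h(x)$.
Therefore
\begin{equation}\label{rankone}
Kf=\alpha h\int_0^\infty f(y)\,\mu e^{-\mu y}\,dy,\qquad\text{and in particular}\qquad
K1=\alpha h,\quad Kh=\frac{\alpha}{2}\,h.
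\end{equation}
This is all we need for the main formula, which is \cite[Theorem~3]{VZ} when $W_1$ is fixed and
\cite[Corollary~1]{VZ} when $W_1=B_1$.

\begin{theorem}\label{t:main}
If $B$ is exponential with rate $\mu$, then for all $n\geqslant1$ and $x\geqslant0$,
\[
\p[W_{n+1}\leqslant x]=1-e^{-\mu x}\left[\frac{2\alpha}{2+\alpha}
+\left(-\frac{\alpha}{2}\right)^{n-1}\left(\frac{2-\alpha}{2+\alpha}-\p[W_2=0]\right)\right],
\]
where $\p[W_2=0]=1-\alpha\,\e[e^{-\mu W_1}]$.
\end{theorem}

\begin{proof}
We have $T_2(x)=\p[X_2>W_1+x]=s\,h(x)$ with $s=\alpha\,\e[e^{-\mu W_1}]$. Let
$\pi=2\alpha/(2+\alpha)$, so that $\pi h=K(1-\pi h)$ by \eqref{rankone}. Subtracting this from
\eqref{tail} gives $T_{n+1}-\pi h=-K(T_n-\pi h)$. Hence
\[
T_{n+1}-\pi h=(s-\pi)(-K)^{n-1}h=(s-\pi)\left(-\frac{\alpha}{2}\right)^{n-1}h.
\]
This is the assertion, because $s-\pi=\frac{2-\alpha}{2+\alpha}-\p[W_2=0]$.
\end{proof}

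\subsection{The cycle length}
No further computation is needed for \cite[Theorem~4]{VZ}.

\begin{theorem}\label{t:cycle}
If $B$ is exponential with rate $\mu$, then $\p_0[C=1]=1-\alpha$ and
\[
\p_0[C=n]=\alpha\left(1-\frac{\alpha}{2}\right)\left(\frac{\alpha}{2}\right)^{n-2},
\qquad n\geqslant2.
\]
\end{theorem}

\begin{proof}
By \eqref{cycle} and \eqref{rankone}, $\p_0[C>n]=\alpha(\alpha/2)^{n-1}$ for $n\geqslant1$. Take
differences.
\end{proof}

\subsection{The covariance}
The second formula below is \cite[Theorem~5]{VZ}.

\begin{theorem}\label{t:cov}
If $B$ is exponential with rate $\mu$ and $\e[W_n]<\infty$, then for $k\geqslant1$,
\[
\cov[W_n,W_{n+k}]=\frac{2}{\mu}\,\cov[W_n,1-e^{-\mu W_n}]\left(-\frac{\alpha}{2}\right)^k.
\]
If $n\geqslant2$, or if $n=1$ and $\p[W_1>x]=\p[W_1>0]\,e^{-\mu x}$ for $x\geqslant0$, this equals
\[
\frac{\e[W_n]}{\mu}\left(\p[W_n=0]+\frac12\right)\left(-\frac{\alpha}{2}\right)^k.
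\]
\end{theorem}

\begin{proof}
Since $\int_0^\infty\ind{W_n>y}\,\mu e^{-\mu y}\,dy=1-e^{-\mu W_n}$, Equation \eqref{rankone} gives
\[
K^kD=2\,(\alpha/2)^k\,\cov[W_n,1-e^{-\mu W_n}]\,h.
\]
The first formula now follows from Lemma~\ref{l:cov}. For the second, $T_n=t\,h$ with
$t=\p[W_n>0]$, by Theorem~\ref{t:main} or by assumption. Thus $\e[e^{-\mu W_n}]=1-t/2$ and
$\e[W_ne^{-\mu W_n}]=\e[W_n]/4$, so that $\cov[W_n,1-e^{-\mu W_n}]=\e[W_n]\,(3/4-t/2)$.
\end{proof}

\section{A comparison to earlier proofs}\label{s:comp}
The most elementary earlier proof of Theorem~\ref{t:main} that we know of is the original one
\cite[Section~3.1]{VZ}. It splits $\p[W_{n+1}>x]$ according to whether $W_n$ vanishes. It then
shows that a positive waiting time remains exponential after conditioning on events of the past,
and uses this to find the transition probabilities between $\{0\}$ and $(0,\infty)$. Finally, it
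solves a recursion for the atom at zero and reassembles the distribution. The proof above has no
case distinction and no conditional law, and it does not treat the atom separately. The
exponential assumption enters once, through \eqref{rankone}.

The saving carries over to the other formulas. In \cite{VZ} the cycle length requires its own
induction, in which one conditions on all the waiting times of the cycle being positive. The
covariance requires separate evaluations of $\e[W_nW_{n+k}]$ and $\e[W_{n+k}]$, whose leading terms
then cancel. Here both are powers of $K$, which \eqref{rankone} has already supplied.

A second route is \cite[Theorem~5]{BLMP}, which allows a random negative coefficient of $W_n$ and
a rational Laplace-Stieltjes transform for $B$. That setting is wider than ours. The proof solves
a Wiener-Hopf boundary value problem with Liouville's theorem and fixes the unknown coefficients
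through a linear system. The outcome is a double transform, which must still be inverted to give
Theorem~\ref{t:main}.

It is observed in \cite{VZ} that the constant $\alpha/2$ governs both the approach to steady state
and the tail of the cycle length. Lemma~\ref{l:K} explains this. For any continuous distribution of
$X$, iterating \eqref{tail} from $T_1=0$ and using \eqref{cycle} gives
\[
\p_0[W_{n+1}>x]=\sum_{k=1}^n(-1)^{k-1}\,\p_x[C>k],\qquad x\geqslant0.
\]

\section{The solution for Erlang preparation times}\label{s:erl}
Let $B$ be Erlang with $N$ phases of rate $\mu$, and let $A$ be arbitrary. We show that $K$ now has
rank at most $N$, so that a matrix takes the place of the number $\alpha/2$. The matrices below
arise in \cite{VZ} from an embedded Markov chain that counts the remaining preparation phases. We
obtain them from the binomial theorem, without introducing that chain.

\subsection{The distribution of the waiting times}
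Let $\varphi_\ell(x)=e^{-\mu x}(\mu x)^\ell/\ell!$ and
$a_\ell=\e[\varphi_\ell(A)]=(-\mu)^\ell\alpha^{(\ell)}(\mu)/\ell!$. For $j\geqslant1$, let $E_j$
have the Erlang density $\mu\varphi_{j-1}$ and be independent of everything else. Put $E_0=0$, and
write $G_j$ for the distribution function of $E_j$. By the binomial theorem,
\begin{equation}\label{binom}
\varphi_m(x+y)=\sum_{\ell=0}^m\varphi_{m-\ell}(x)\,\varphi_\ell(y).
\end{equation}
For $1\leqslant j\leqslant N$, define
\begin{equation}\label{rj}
r_j(x)=\e[\varphi_{N-j}(A+x)]=\sum_{\ell=0}^{N-j}a_{N-j-\ell}\,\varphi_\ell(x).
\end{equation}
For $x,y\geqslant0$, the density of $X$ at $x+y$ is $\mu\,\e[\varphi_{N-1}(A+x+y)]$, which equals
$\sum_{j=1}^Nr_j(x)\,\mu\varphi_{j-1}(y)$ by \eqref{binom}. The analogue of \eqref{rankone} is
therefore
\begin{equation}\label{rankN}
Kf(x)=\sum_{j=1}^Nr_j(x)\,\e[f(E_j)].
\end{equation}
Put $r_0=1-r_1-\cdots-r_N$. Taking $f=1$ shows that $r_0(x)=\p[X\leqslant x]$. Let $\mathbf P$ be
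the stochastic matrix with entries $p_{ij}=\e[r_j(E_i)]$, $0\leqslant i,j\leqslant N$. A gamma
integral gives $\e[\varphi_\ell(E_i)]=\binom{i+\ell-1}{i-1}2^{-i-\ell}$ for $i\geqslant1$, so
\begin{equation}\label{pij}
p_{0j}=a_{N-j},\qquad
p_{ij}=\sum_{\ell=0}^{N-j}\binom{i+\ell-1}{i-1}\frac{a_{N-j-\ell}}{2^{\,i+\ell}},
\qquad 1\leqslant i,j\leqslant N.
\end{equation}
After substituting for $a_\ell$, Equations \eqref{rj} and \eqref{pij} are the formulas of
\cite[Section~5.1]{VZ} for the initial weights and the transition probabilities. The next result
is thus \cite[Theorem~6]{VZ}, written with row vectors.

\begin{theorem}\label{t:erl}
If $B$ is Erlang with $N$ phases of rate $\mu$, then for $n\geqslant2$ and $w,x\geqslant0$,
\[
\p_w[W_n\leqslant x]=\sum_{j=0}^N\varpi_{n,j}\,G_j(x),\qquad\text{where}\qquad
\varpi_n=\bigl(r_0(w),\ldots,r_N(w)\bigr)\,\mathbf P^{\,n-2}.
\]
\end{theorem}

\begin{proof}
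By \eqref{rankN}, for $y\geqslant0$ the distribution function of $\max\{0,X-y\}$ is
$\sum_{j=0}^Nr_j(y)G_j$. Taking $y=w$ gives the case $n=2$. Averaging over $y=E_i$ shows that one
step of \eqref{rec} sends $G_i$ to $\sum_jp_{ij}G_j$. The claim follows by linearity.
\end{proof}

There is also a closed form parallel to Theorem~\ref{t:main}. Let
$\mathbf Q=(p_{ij})_{1\leqslant i,j\leqslant N}$, let $\mathbf r$ be the row vector
$(r_1,\ldots,r_N)$, and let $\mathbf e$ be the column of $N$ ones. By \eqref{rankN}, for every
column vector $\mathbf v$,
\begin{equation}\label{KQ}
K1=\mathbf r\mathbf e,\qquad K(\mathbf r\mathbf v)=\mathbf r\mathbf Q\mathbf v.
\end{equation}
The matrix $\mathbf Q$ is non-negative with row sums $\p[X>E_i]<1$, so $\mathbf I+\mathbf Q$ is
invertible.

\begin{corollary}
Let $B$ be as in Theorem~\ref{t:erl}, let $\mathbf c=(\mathbf I+\mathbf Q)^{-1}\mathbf e$, and let
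$\mathbf u$ be the column with entries $\p[W_1\leqslant E_j]$, $1\leqslant j\leqslant N$. Then, for
$n\geqslant1$ and $x\geqslant0$,
\[
\p[W_{n+1}>x]=\mathbf r(x)\bigl[\mathbf c+(-\mathbf Q)^{n-1}(\mathbf u-\mathbf c)\bigr].
\]
\end{corollary}

\begin{proof}
By \eqref{tail} and \eqref{rankN}, $T_2=\mathbf r\mathbf u$. By \eqref{KQ},
$\mathbf r\mathbf c=K(1-\mathbf r\mathbf c)$. Subtracting this from \eqref{tail} and iterating gives
$T_{n+1}-\mathbf r\mathbf c=(-K)^{n-1}(\mathbf r\mathbf u-\mathbf r\mathbf c)$. Now apply
\eqref{KQ}.
\end{proof}

\subsection{The cycle length}
With $\mathbf q=\mathbf r(0)=(p_{01},\ldots,p_{0N})$, we obtain \cite[Theorem~7]{VZ}.

\begin{theorem}
If $B$ is Erlang with $N$ phases of rate $\mu$, then $\p_0[C=1]=1-\mathbf q\mathbf e$ and
\[
\p_0[C=n+1]=\mathbf q\,\mathbf Q^{n-1}(\mathbf I-\mathbf Q)\,\mathbf e,\qquad n\geqslant1.
\]
\end{theorem}

\begin{proof}
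By \eqref{cycle} and \eqref{KQ}, $\p_0[C>n]=\mathbf q\mathbf Q^{n-1}\mathbf e$ for $n\geqslant1$.
Take differences.
\end{proof}

\subsection{The covariance}
In \cite[Section~5.3]{VZ} a procedure for computing the covariance is outlined, but the final
expression is not given. Lemma~\ref{l:cov} provides a compact one.

\begin{theorem}
Let $B$ be Erlang with $N$ phases of rate $\mu$, and let $\e[W_n]<\infty$, as is automatic for
$n\geqslant2$. Let $\mathbf m=\int_0^\infty\mathbf r(x)\,dx$, and let $\mathbf d$ be the column with
entries $d_j=\cov[W_n,G_j(W_n)]$, $1\leqslant j\leqslant N$. Then, for $k\geqslant1$,
\[
\cov[W_n,W_{n+k}]=(-1)^k\,\mathbf m\,\mathbf Q^{k-1}\mathbf d.
\]
\end{theorem}

\begin{proof}
By Fubini's theorem, $\e[D(E_j)]=d_j$. Hence $K^kD=\mathbf r\mathbf Q^{k-1}\mathbf d$ by
\eqref{rankN} and \eqref{KQ}, and Lemma~\ref{l:cov} applies.
\end{proof}

Here $m_j=(a_0+\cdots+a_{N-j})/\mu$ by \eqref{rj}. The vector $\mathbf d$ does not depend on $k$
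and involves only the distribution of $W_n$.

\begin{remark}
Suppose that $B$ is a finite mixture of Erlang distributions with common rate $\mu$, having $m$
phases with probability $\kappa_m$, $1\leqslant m\leqslant N$. By linearity, \eqref{rankN} holds
with $r_j(x)=\sum_{m=j}^N\kappa_m\,\e[\varphi_{m-j}(A+x)]$. The three theorems and the corollary of
this section then hold with the same proofs, once $p_{ij}=\e[r_j(E_i)]$ and $\mathbf m$ are computed
from these functions.
\end{remark}

\end{document}
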